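# One zero or jump can spoil the Bernstein–Dirichlet posterior for binomial data: sharp thresholds for the number of trials and the polynomial order

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bernstein–Dirichlet process; binomial mixture; posterior inconsistency; truncated prior.

*MSC 2020:* Primary 62G20; secondary 62C10, 62G07.

*Abstract:* We ask how the shape of a mixing density determines the number of binomial trials that the Bernstein–Dirichlet process needs in order to recover it. Each of $n$ units has $N=n^{u+o(1)}$ trials, $0<u<\infty$, and the base measure has a density bounded away from zero. We work in a class of piecewise smooth densities that contains all analytic densities and all step densities. The answer depends on the lowest order $\alpha$ of an interior zero, a jump counting as order zero. If the prior on the polynomial order has polynomial tails, the posterior is $L_1$ consistent for $u>2/(\alpha+2)$ and inconsistent for $u<2/(\alpha+2)$. We also find the threshold for lighter tails. Below the threshold, posterior draws miss the true density on every interval of positive mass, however far from the zero or jump. Adding units can therefore destroy consistency. For $u<1$, a uniform prior on the orders $1,\dots,K$, with $K$ at most polynomial in $n$, is consistent throughout the class if and only if $K\to\infty$ and $K=o(N\log N)$. The inconsistency results concern posterior draws rather than the posterior mean, and the critical exponent itself is not covered.

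## 1. INTRODUCTION

Consider counts $y_i\sim\text{Binom}(N,\theta_i)$, $i=1,\dots,n$, whose unobserved success probabilities are drawn independently from a density $p_0$ on $[0,1]$. The counts identify only $N$ moments of $p_0$, so recovery of $p_0$ requires $N$ to grow. Tian, Kong, & Valiant (2017) and Vinayak et al. (2019) studied estimation in Wasserstein distance. Lee & Kennedy (2026) found the pointwise minimax rates for Hölder densities, and these tend to zero whenever $n$ and $N$ both diverge.

A Bayesian analysis can be based on the Bernstein–Dirichlet process (BDP) of Petrone (1999a, b). Writing $\beta(\theta;a,a')$ for the beta density, it models $p_0$ by

$$b(\theta)=\sum_{j=1}^kW_j\,\beta(\theta;j,k-j+1),\qquad W_j=G\big((\tfrac{j-1}k,\tfrac jk]\big),\tag{1}$$

where the order $k\sim\eta$ and the Dirichlet process $G\sim\mathcal D(MF_0)$ are independent. For directly observed $\theta_i$, consistency is due to Petrone & Wasserman (2002), and rates to Ghosal (2001) and Kruijer & van der Vaart (2008).

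The closest earlier work is Zhang & Liu (2012), who treated binomial data. They proved Kullback–Leibler (KL) consistency for differentiable $p_0$ when $n=O(N^v)$, $v<1/6$, under a tail condition on $\eta$. They also proved $L_2$ consistency for smooth positive $p_0$ when $N\asymp n^u$, $u<1/8$, and $\eta(k)\asymp\exp(-k^\varsigma)$ with $\varsigma>(1-u)/u$. They conjectured that KL consistency fails when $N$ is much smaller than $n$. On the basis of simulations, they expected a few discontinuities in $p_0$ to do little harm. For applications they took $\eta$ uniform on $\{1,\dots,K\}$ and, for large numbers of trials, advised raising $K$ when draws of $k$ accumulate at $K$.

We ask whether the behaviour of $p_0$ at a single point can dictate how many trials this procedure needs on the whole interval. It can. Let $F_0$ be uniform, $\eta(k)\propto k^{-2}$ and $p_0(\theta)=12(\theta-1/2)^2$. The posterior is consistent for $N\asymp n^{0.51}$ and inconsistent for $N\asymp n^{0.49}$. After adding any positive constant to $p_0$ and renormalizing, it is consistent for $N\asymp n^u$ with every $u>0$. We determine the threshold over a class of piecewise smooth densities, and we determine which truncation points $K$ remove the problem.

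This failure differs from the familiar ones. The example of Barron, Schervish, & Wasserman (1999) uses a specially constructed prior, and Bariletto & Walker (2025) argue that such constructions are essentially needed with direct observations. Miller & Harrison (2014) treat the number of clusters. Positive results for Bayesian deconvolution with additive errors are given by Sarkar et al. (2013) and Rousseau & Scricciolo (2023). Here the prior is standard, the law of the counts is estimated consistently, and the latent density is not.

Section 2 gives two properties of the model that cause the failure. Section 3 states the threshold for $N$, and Section 4 the threshold for $K$. Section 5 gives examples, and Section 6 discusses what is left open. Proofs are in the Appendix.

## 2. POSTERIOR OF THE BDP GIVEN BINOMIAL DATA

Put $B_{N,y}(\theta)=\binom Ny\theta^y(1-\theta)^{N-y}$. A mixing density $p$ gives the count probabilities $\psi_p(y)=\int B_{N,y}\,p$, and we abbreviate $\psi_{p_0}$ to $\psi_0$. The posterior is proportional to the prior $\Pi$ times $L(\psi_b)=\prod_i\psi_b(y_i)$. We write $H^2(\psi,\psi')=\sum_y(\sqrt{\psi(y)}-\sqrt{\psi'(y)})^2$.

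Let $\mathcal B_k$ be the set of densities of the form (1) with arbitrary probability weights. Degree elevation gives $\mathcal B_k\subset\mathcal B_{k+1}$. We assume throughout that

* (A) $\log N/\log n\to u\in(0,\infty)$;
* (B) $M>0$ is fixed and $F_0$ has a density bounded away from zero on $[0,1]$.

The proofs also allow any prior on $M$ with compact support in $(0,\infty)$.

An event holds *a posteriori* if its posterior probability tends to one in probability under $p_0$. The posterior is *consistent* at $p_0$ if $\|b-p_0\|_1\le\epsilon$ a posteriori for every $\epsilon>0$. The weights are *$m$-sparse* if at most $m$ of them have a total of at least $1-1/n$.

**Proposition 1.** *There is a constant $A$ such that, for large $n$, every $\eta$ and every data set, the weights are $A\sqrt{N\log N}$-sparse with posterior probability at least $1-e^{-\sqrt N}$.*

The reason is that the likelihood has effective dimension $O(\sqrt{N\log N})$. Related reasoning bounds the support of the nonparametric maximum likelihood estimator (Lindsay, 1983; Polyanskiy & Wu, 2020).

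**Definition 1.** *A point $x_0\in(0,1)$ is a singularity of order $\alpha\ge0$ of $p_0$ if $|t|^{-\alpha}p_0(x_0+t)$ has finite limits $c_\pm$ as $t\to0\pm$, and the function $p_*(t)=c_\pm|t|^\alpha$, $\pm t>0$, is not constant. The singularity is one-sided if $c_+c_-=0$.*

A singularity of order $0$ is a jump, and one of positive order is a zero.

**Proposition 2.** *Suppose $p_0$ has a singularity of order $\alpha$, and let $\gamma>0$. There is $\kappa>0$ such that, for all large $N$,*

$$H^2(\psi_b,\psi_0)>N^{-(\alpha+1)/2-\gamma}\quad\text{for all }b\in\mathcal B_k,\ k\le\kappa N\log N.$$

*If the singularity is one-sided, this holds for every $\kappa>0$.*

These two facts work against each other. A close fit near a singularity forces the beta components to have width $k^{-1/2}=O((N\log N)^{-1/2})$. All components share the same $k$, and only $O(\sqrt{N\log N})$ of them carry weight. On average this leaves a bounded number of bumps per bump width, which is too few to approximate a fixed density.

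## 3. POSTERIOR CONSISTENCY AND THE NUMBER OF TRIALS

**Definition 2.** *Let $p_0(\theta)=\theta^{a_0}(1-\theta)^{a_1}g(\theta)$ be a density, with $a_0,a_1$ nonnegative integers. For $0\le\alpha<\infty$, we write $p_0\in\mathcal P_\alpha$ if there is a finite set $Z\subset(0,1)$ such that (i) $g$ is infinitely differentiable on $[0,1]\setminus Z$, where $g\le Cd^\alpha$ and $|g^{(m)}|\le C_md^{-m}g$ for all $m$, with $d$ the distance to $Z$; and (ii) some point of $Z$ is a singularity of order $\alpha$. We write $p_0\in\mathcal P_\infty$ if $g$ is positive and infinitely differentiable on $[0,1]$. The union of these classes is $\mathcal P$.*

Every nonconstant step density is in $\mathcal P_0$. A density analytic on $[0,1]$ is in $\mathcal P_\alpha$, where $\alpha$ is the smallest multiplicity of an interior zero, and $\alpha=\infty$ if there is none.

**Theorem 1.** *Suppose (i) conditions (A) and (B) hold; (ii) $p_0\in\mathcal P_\alpha$, $0\le\alpha\le\infty$; and (iii) either $\eta(k)=\exp(-k^{\varsigma+o(1)})$ with $\varsigma>1/2$, or $\eta(k)\ge\exp(-k^{1/2+o(1)})$, in which case we set $\varsigma=1/2$. Define*

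$$u^*=\frac2{\alpha+1+2\varsigma}.$$

*(a) If $u>u^*$, the posterior is consistent at $p_0$.*

*(b) If $u<u^*$, then for every interval $I$ with $\int_Ip_0>0$ there is $c>0$ such that $\int_I|b-p_0|\ge c$ a posteriori.*

*(c) If $u<u^*$ and $p_0$ has a one-sided singularity of order $\alpha$, then $\|b-p_0\|_1\ge2-\epsilon$ a posteriori for every $\epsilon>0$.*

Condition (iii) covers polynomial tails, with $\varsigma=1/2$, and geometric and Poisson tails, with $\varsigma=1$. The threshold has a simple interpretation. About $nN^{-(\alpha+1)/2}$ units lie within $N^{-1/2}$ of the singularity. Failure occurs when this number exceeds $N^\varsigma$, which is roughly the logarithmic prior cost of a flexible density of order $N$.

Since $u^*\le1$, part (a) shows that discarding all but $\lfloor\sqrt N\rfloor$ units restores consistency in case (b). By Pinsker's inequality, part (b) confirms the conjecture of Zhang & Liu (2012) for these singular densities.

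For heavy-tailed $\eta$, the negative result needs no smoothness away from the singularity.

**Corollary 1.** *Suppose (i) conditions (A) and (B) hold; (ii) $\eta(k)\ge k^{-C}$ for large $k$; (iii) $p_0$ is any bounded density with a singularity of order $\alpha$; and (iv) $u<2/(\alpha+2)$. Then the conclusion of Theorem 1(b) holds. So does that of Theorem 1(c) if the singularity is one-sided.*

## 4. TRUNCATED PRIORS ON THE ORDER

We now let $\eta$ depend on the sample size through a truncation point $K=K_n$.

**Theorem 2.** *Suppose (i) conditions (A) and (B) hold; (ii) $\eta$ is uniform on $\{1,\dots,K\}$; and (iii) $\log K=O(\log n)$.*

*(a) If $K\to\infty$ and $K=O(N)$, the posterior is consistent at every bounded density.*

*(b) If $u<1$, the posterior is consistent at every $p_0\in\mathcal P$ if and only if $K\to\infty$ and $K=o(N\log N)$.*

*(c) If $u>1$, the posterior is consistent at every $p_0\in\mathcal P$ if and only if $K\to\infty$.*

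*(d) If $K\ge N^{1+\epsilon}$ for some $\epsilon>0$, the conclusions of Theorem 1 hold for $p_0\in\mathcal P_\alpha$ with $\varsigma=1/2$.*

Part (a) shows that the failure in Theorem 1 is caused by the prior and not by a lack of information. It also gives a remedy: the choice $K=2N$ is consistent for all bounded $p_0$ and all $u$.

In case (d) with $u<u^*$, the proof shows that $k>\kappa N\log N$ a posteriori. Every safe truncation point therefore excludes nearly all the posterior mass of the more generous prior. Raising $K$ until it no longer restricts the posterior leads into the inconsistent regime.

## 5. EXAMPLES

The first four rows of Table 1 are the test densities of Zhang & Liu (2012).

TABLE 1: Critical exponents $u^*$ from Theorem 1.

| $p_0$ | $\alpha$ | Polynomial $\eta$ | Geometric or Poisson $\eta$ |
|---|---|---|---|
| Beta$(8,8)$ | $\infty$ | 0 | 0 |
| $\frac12$Beta$(60,10)+\frac12$Beta$(10,60)$ | $\infty$ | 0 | 0 |
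| Exp$(8)$ truncated at 1 | $\infty$ | 0 | 0 |
| $\frac12$Unif$(0.25,0.5)+\frac12$Unif$(0.75,1)$ | 0 | 1 | 2/3 |
| $4\lvert\theta-1/2\rvert$ | 1 | 2/3 | 1/2 |
| $12(\theta-1/2)^2$ | 2 | 1/2 | 2/5 |

The uniform mixture has one-sided jumps, so below the threshold the $L_1$ error of posterior draws tends to its maximum value $2$. This does not contradict the simulation of Zhang and Liu, which had $n=N=100$ and assessed estimates of the individual $\theta_i$.

The smoothness assumption in their $L_2$ theorem cannot be dropped. For $\varsigma=8$ and $1/9<u<2/17$, their conditions on $N$ and $\eta$ hold. Yet Theorem 1(b) gives inconsistency at every nonconstant positive step density.

## 6. DISCUSSION

With binomial data, one zero or jump can make the BDP posterior rough everywhere, and truncating the order at a multiple of $N$ prevents this. In the inconsistent regime, no $L_1$ ball of shrinking radius about $p_0$ retains posterior mass.

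We have not determined whether averaging the rough draws gives a consistent posterior mean. Our positive results are for $L_1$ loss and do not assert KL or $L_2$ consistency. The boundary $u=u^*$, unequal numbers of trials, and sample sizes superpolynomial in $N$ are also not treated.

## APPENDIX

Positive constants $c,C$ may change from line to line and do not depend on $n$ or $k$. We use $H^2\le\|\psi-\psi'\|_1\le2H$, $\|\psi_p-\psi_{p'}\|_1\le\|p-p'\|_1$ and $\psi_0\le\|p_0\|_\infty/(N+1)$. Densities in $\mathcal P$ are bounded. Under the substitution $\theta=\sin^2(v/2)$, polynomials in $\theta$ correspond to even trigonometric polynomials in $v$ of the same degree.

### Polynomial estimates

The first lemma is a version, without a polynomial prefactor, of a coefficient bound of Vinayak et al. (2019).

**Lemma 1.** *If $q=\sum_yT(y)B_{N,y}$ has degree at most $D\le N/2$, then $\max|T|\le Ce^{2D^2/N}\|q\|_\infty$. The norm is taken on $[0,1]$ and $C$ is absolute.*

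*Proof.* We have $T(0)=q(0)$ and $T(N)=q(1)$. For $0<y<N$ put $x=y/N$, $r=x/(1-x)$, $z=re^{i\phi}$ and $s=2\sqrt{x(1-x)}\,|\sin(\phi/2)|$. Then

$$|1+z|^2=(1+r)^2(1-s^2),\qquad\max_\pm|1\pm i\sqrt z|^2=(1+r)(1+s).$$

Bernstein's growth inequality states that $|q(w)|\le\|q\|_\infty|\zeta|^D$ when $\zeta+\zeta^{-1}=2(1-2w)$ and $|\zeta|\ge1$. For $w=z/(1+z)$ the two roots are $(1\pm i\sqrt z)^2/(1+z)$. The coefficient of $z^y$ in $(1+z)^Nq(z/(1+z))$ is $\binom NyT(y)$, so Cauchy's formula gives

$$|T(y)|B_{N,y}(x)\le\frac{\|q\|_\infty}{2\pi}\int_{-\pi}^\pi(1-s^2)^{(N-D)/2}(1+s)^Dd\phi\le\|q\|_\infty e^{2D^2/N}\int_{-\pi}^\pi e^{-Ns^2/8}d\phi.$$

The last integral is at most $C\{Nx(1-x)\}^{-1/2}$. By Stirling's formula, $B_{N,y}(x)\ge c\{Nx(1-x)\}^{-1/2}$. ∎

**Lemma 2.** *For each density $p_0$ there is a sequence $\epsilon_D\to0$ such that, for $b\in\mathcal B_k$ and integers $1\le D\le N/2$,*

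$$\|b-p_0\|_1\le C\sqrt k/D+\epsilon_D+Ce^{2D^2/N}H(\psi_b,\psi_0).$$

*Proof.* Let $\tilde p(v)=\frac14p(\sin^2(v/2))|\sin v|$ on the circle. This map preserves $L_1$ distances. Let $J$ be a Jackson kernel, that is, an even trigonometric probability density of degree at most $D$ with $\int|v|J\le C/D$. Put $\epsilon_D=\|\tilde p_0-J*\tilde p_0\|_1$.

Each function $\beta(\theta;j,k-j+1)\sqrt{\theta(1-\theta)}$ is unimodal. It is bounded by $C\sqrt k$, since $B_{m,y}(\theta)\le C\{m\theta(1-\theta)\}^{-1/2}$. Hence $\tilde b$ has variation at most $C\sqrt k$, and $\|\tilde b-J*\tilde b\|_1\le C\sqrt k/D$.

Finally, $\|J*(\tilde b-\tilde p_0)\|_1=\int(J*f)(\tilde b-\tilde p_0)$ for some even $f$ with $|f|\le1$. The function $J*f$ is a polynomial in $\theta$ of degree at most $D$, bounded by one. The integral thus equals $\sum_yT(y)\{\psi_b(y)-\psi_0(y)\}$, with $T$ bounded as in Lemma 1. ∎

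The next proof uses successive bias correction, as in Rousseau (2010).

**Lemma 3.** *If $p_0\in\mathcal P_\alpha$ with $\alpha<\infty$, then $\inf_{b\in\mathcal B_k}\|b-p_0\|_1\le k^{-(\alpha+1)/2+o(1)}$. If $p_0\in\mathcal P_\infty$, this holds for every finite $\alpha$.*

*Proof.* Put $r=k-1-a_0-a_1$, $h=r^{-1/2+\epsilon}$ and $\rho=r^{-\epsilon}$, for small $\epsilon>0$. Take a smooth cutoff $0\le\chi\le1$ that vanishes for $d\le h$, equals one for $d\ge2h$, and has $|\chi^{(m)}|\le C_mh^{-m}$. Define

$$g_h(\theta)=g(\theta)\chi(\theta)+h^\alpha\sum_{z\in Z}\{1+(\theta-z)^2/h^2\}^{-1}.$$

The second term is at least $h^\alpha/5$ where $d\le2h$. Definition 2 therefore gives

$$0<g_h\le C,\qquad|g_h^{(m)}|\le C_mh^{-m}g_h,\qquad\|g_h-g\|_1\le Ch^{\alpha+1}.$$

For $\mathcal P_\infty$, take $g_h=g$, which has the same properties.

Let $\mu_m(\theta)=E(X/r-\theta)^m$ for $X\sim\text{Binom}(r,\theta)$. This is a polynomial of degree at most $m$ that is $O(r^{-m/2})$ on $[0,1]$, and so the same bound holds for its derivatives. Fix an integer $R\ge3$ and put $\mathcal Lf=\sum_{m=2}^{R-1}\mu_mf^{(m)}/m!$. By induction,

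$$|(\mathcal L^ig_h)^{(m)}|\le C_{i,m}\rho^{2i}h^{-m}g_h.$$

Thus $q=\sum_{i<R}(-\mathcal L)^ig_h$ is positive for large $k$. Taylor's formula gives, uniformly on $[0,1]$,

$$\sum_iq(i/r)B_{r,i}=q+\mathcal Lq+O(\rho^R)=g_h+O(\rho^R).$$

Choose $R$ with $R\epsilon\ge(\alpha+1)/2$. Multiplying by $\theta^{a_0}(1-\theta)^{a_1}$ and normalizing gives an element of $\mathcal B_k$ within $Ch^{\alpha+1}$ of $p_0$. As $\epsilon$ is arbitrary, the lemma follows. ∎

### Prior mass and contraction

We use moment matching as in Ghosal & van der Vaart (2001), and the stick-breaking sieve of Shen, Tokdar, & Ghosal (2013).

For $\mu,\tau\in[0,1]$, let $\varphi(\mu,\tau)$ be the law of the number of successes in $N$ draws, where the success probability after $i$ draws with $s$ successes is $(\mu+s\tau)/(1+i\tau)$. The case $\tau=0$ is binomial. The $j$th component of (1) has count law $\varphi_{k,j}=\varphi(j/(k+1),1/(k+1))$. Coupling the draws gives

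$$\|\varphi(\mu,\tau)-\varphi(\mu',\tau')\|_1\le2N^2(|\mu-\mu'|+|\tau-\tau'|).\tag{2}$$

Write $G=\sum_iV_i\prod_{l<i}(1-V_l)\delta_{Z_i}$, with independent $V_i\sim\text{Beta}(1,M)$ and $Z_i\sim F_0$ (Sethuraman, 1994). Put $R_m=\prod_{i\le m}(1-V_i)$. The weights are $m$-sparse if $R_m\le1/n$. Since $-\log R_m$ is gamma distributed with shape $m$ and rate $M$, for $m\ge n^c$ and large $n$,

$$\Pi(R_m>1/n)\le(M\log n)^m/m!\le\exp(-\tfrac c2m\log n).\tag{3}$$

**Lemma 4.** *For large $n$, all $k$ and all $b'\in\mathcal B_k$,*

$$\Pi\{\psi_b(y)\ge(1-1/n)\psi_{b'}(y)\text{ for all }y\mid k\}\ge\exp\{-C(k\wedge N)^{1/2}(\log n)^{3/2}\}.$$

*Proof.* Put $\delta=1/\{n(N+1)\}$ and $b^*=(1-1/n)b'+1/n\in\mathcal B_k$. Then $\psi_{b^*}=(1-1/n)\psi_{b'}+\delta$, so it suffices to have $\max|\psi_b-\psi_{b^*}|\le\delta$.

For $z=v+i\tau$ we have $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh\tau$. Hence $|B_{m,y}(\sin^2(z/2))|\le e^{m\tau^2/2}$. Shifting the contour bounds the $l$th Fourier coefficient by $e^{-l^2/(2m)}$. So $B_{m,y}$ is uniformly within $2me^{-s^2/(2m)}$ of a polynomial of degree at most $s$.

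Apply this to the factor of lower degree in $\varphi_{k,j}(y)=k\int B_{N,y}B_{k-1,j-1}$. Take $s=\lceil C\sqrt{(k\wedge N)\log n}\rceil$ with $C$ large. All the vectors $\varphi_{k,j}$ then lie within $\delta/8$, in maximum norm, of one linear space of dimension at most $s+1$. By Carathéodory's theorem, some mixture $\sum_{i=1}^{s+2}w_i\varphi_{k,j_i}$ is within $\delta/4$ of $\psi_{b^*}$.

Write $w_i=v_i\prod_{l<i}(1-v_l)$, with $v_i\in[0,1]$ and $v_{s+2}=1$. Put $\xi=\delta/[2\{4N^2+(s+2)^2+1\}]$. Choose intervals $I_i\subset[0,1]$ of length $\xi$, each contained in or containing the cell $((j_i-1)/k,j_i/k]$.

Consider the event that $|V_i-v_i|\le\xi$ and $Z_i\in I_i$ for all $i\le s+2$. On this event, (2) shows that each component moves by at most $4N^2\xi$. The first $s+2$ weights move by at most $(s+2)^2\xi$ in total, and $R_{s+2}\le\xi$. Thus $\max|\psi_b-\psi_{b^*}|\le\delta$. The event has probability at least $(c\xi^{1+\max(M,1)})^{s+2}\ge e^{-Cs\log n}$. ∎

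*Proof of Proposition 1.* Condition on $k$, and let $L^*$ be the maximum likelihood over $\mathcal B_k$. By Lemma 4, the marginal likelihood is at least $\frac14L^*\exp\{-C\sqrt N(\log n)^{3/2}\}$. For $m=\lfloor A\sqrt{N\log N}\rfloor$, (3) bounds the contribution of $\{R_m>1/n\}$ by $L^*\exp\{-cA\sqrt N(\log n)^{3/2}\}$. Take $A$ large and average over $k$. ∎

**Lemma 5.** *Let $p_0$ be bounded, and let $\eta$ possibly depend on $n$. Suppose $b_n\in\mathcal B_{k_n}$ satisfies $H^2(\psi_{b_n},\psi_0)\le\delta_n$, with $0<\delta_n\le1/2$. Suppose $r_n\ge n^c$ for some $c>0$, and*

$$n\delta_n\log(1/\delta_n)+\log\{1/\eta(k_n)\}+(k_n\wedge N)^{1/2}(\log n)^{3/2}=o(r_n).\tag{4}$$

*Then events of prior probability at most $e^{-c'r_n}$, for any fixed $c'>0$, have posterior probability tending to zero in probability. A posteriori, the weights are $r_n$-sparse and $H^2(\psi_b,\psi_0)\le Cr_n/n$.*

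*Proof.* Put $b'=(1-\delta_n)b_n+\delta_n$. Then $H^2(\psi_{b'},\psi_0)\le3\delta_n$ and $\psi_0/\psi_{b'}\le\|p_0\|_\infty/\delta_n$. The KL divergence of $\psi_{b'}$ from $\psi_0$ is at most $CH^2\{1+\log\max(\psi_0/\psi_{b'})\}$ (Ghosal & van der Vaart, 2017, Appendix B). So $\Lambda=\log\{L(\psi_0)/L(\psi_{b'})\}$ has mean $o(r_n)$. Since $E\Lambda_-\le Ee^{-\Lambda}\le1$, also $E\Lambda_+=o(r_n)$. Lemma 4 now gives

$$\int L(\psi_b)/L(\psi_0)\,d\Pi\ge e^{-o_P(r_n)}.\tag{5}$$

The same integral over a fixed event has expectation at most the prior probability of that event. This proves the first claim.

By (3), $R_m\le1/n$ a posteriori for $m=\lceil r_n/\log n\rceil$. On that event, $\psi_b$ is within $2/n$ in $\ell_1$ of a mixture of $m$ laws $\varphi(\mu,\tau)$, whatever the value of $k$. By (2), all such $\psi_b$ are covered by $e^{Cm\log n}\le e^{C_1r_n}$ Hellinger balls of radius $O(n^{-1/2})$.

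If a ball has its centre at distance $\varepsilon$ from $\psi_0$ and radius at most $\varepsilon/2$, it can be tested against $\psi_0$ with both error probabilities at most $e^{-cn\varepsilon^2}$ (Ghosal & van der Vaart, 2017, Appendix D). Take the maximum of these tests over the balls meeting $\{H^2>C_2r_n/n\}$. For large $C_2$, both its errors are at most $e^{-r_n}$. Together with (5), this proves the last claim. ∎

### Local limits of Bernstein densities

**Lemma 6.** *Let $k\to\infty$ and $x_k\to x\in(0,1)$. Let*

$$f_k(t)=\sum_ja_{j,k}\,\beta(x_k+t/\sqrt k;j,k-j+1),\qquad a_{j,k}\ge0,$$

*and suppose $\int_{-1}^1f_k$ is bounded. Along a subsequence, $f_k$ converges locally uniformly on $(-1,1)$. The limit is either identically zero or continuous and strictly positive. It is not a positive constant if the number of $j$ with $a_{j,k}>0$ and $|j-1-(k-1)x_k|\le\sqrt k$ is bounded.*

*Proof.* Put $\sigma^2=x(1-x)$. Let $\mu_k$ give mass $a_{j,k}\beta(x_k;j,k-j+1)$ to the point $\{j-1-(k-1)x_k\}/\sqrt k$. With $\theta=x_k+t/\sqrt k$, we have exactly

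$$f_k(t)=\Big\{\Big(\frac\theta{x_k}\Big)^{x_k}\Big(\frac{1-\theta}{1-x_k}\Big)^{1-x_k}\Big\}^{k-1}\int e^{\tau_k(t)z}\mu_k(dz),$$

where $\tau_k(t)=\sqrt k(\operatorname{logit}\theta-\operatorname{logit}x_k)$. Uniformly for $|t|\le1$, the prefactor tends to $e^{-t^2/(2\sigma^2)}$ and $\tau_k(t)\to t/\sigma^2$.

For each $r<1$, $f_k$ is at most $C/(1-r)$ at some point of $(r,1)$ and at some point of $(-1,-r)$. Hence $\int e^{\tau|z|}d\mu_k$ is eventually bounded for every $\tau<1/\sigma^2$. Along a subsequence, $\mu_k$ converges weakly to a finite measure $\mu$, and

$$f_k(t)\to e^{-t^2/(2\sigma^2)}\int e^{tz/\sigma^2}\mu(dz)$$

locally uniformly. This proves the dichotomy. A positive constant limit makes $\mu$ a multiple of $N(0,\sigma^2)$. That is impossible if $\mu_k$ has boundedly many atoms in $[-1,1]$. ∎

**Lemma 7.** *Let $A'>0$ and let $I$ be an interval with $\int_Ip_0>0$. There is $c>0$ with the following property. If $k\ge1/c$ and at most $A'\sqrt k$ weights of $b\in\mathcal B_k$ have a total of at least $1-c$, then $\int_I|b-p_0|\ge c$.*

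*Proof.* Suppose not. Deleting the other components gives a sequence $k\to\infty$ and nonnegative combinations $b_k$ of at most $A'\sqrt k$ components, with $\int_I|b_k-p_0|\to0$.

Choose a compact set $E$ of positive measure in the interior of $I$, on which $p_0$ is bounded away from zero and infinity. For $x\in E$, let $n_k(x)$ count the retained $j$ with $|j-1-(k-1)x|\le\sqrt k$, and put

$$e_k(x)=\int_{-1}^1|b_k(x+t/\sqrt k)-p_0(x)|\,dt.$$

Then $\int_En_k\le4A'$. Also $\int_Ee_k\to0$, by continuity of translation in $L_1$. Markov's inequality yields $x_k\in E$ with $n_k(x_k)$ bounded and $e_k(x_k)\to0$. Along a subsequence, $x_k$ converges and $p_0(x_k)$ has a positive limit. This contradicts Lemma 6. ∎

*Proof of Proposition 2.* Suppose a claim fails. Along a sequence $N\to\infty$ there are then $b\in\mathcal B_k$ with

$$H^2:=H^2(\psi_b,\psi_0)\le N^{-(\alpha+1)/2-\gamma},\qquad k/(N\log N)\to\kappa.$$

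Here $\kappa=0$ for the first claim, and $\kappa<\infty$ in the one-sided case. By degree elevation we may assume $k\ge N$. We show that a magnification of $b$ at $x_0$ converges to $p_*$, which Lemma 6 forbids.

*Step 1: rescaling.* Put $\lambda=\sqrt k$, $\rho=\lambda/N$ and $\sigma^2=x_0(1-x_0)$. Then $1/\lambda\le\rho$ and $N^{-1/2}\le\rho\le C\sqrt{(\log N)/N}$. Write $\theta=\sin^2(v/2)$ with $v\in[0,\pi]$, and let $v_0$ correspond to $x_0$.

For a density $p$, let $\nu_p$ be $\lambda^{\alpha+1}$ times the law of $t=\lambda(v-v_0)$ under $p$. Definition 1 gives

$$\int_{|\theta-x_0|\le r}p_0\le Cr^{\alpha+1}\quad\text{for all }r>0.\tag{6}$$

It follows that $\int f\,d\nu_{p_0}\to\int f\,d\nu$ for every Schwartz function $f$, where $\nu(dt)=\sigma^{\alpha+1}p_*(t)dt$.

*Step 2: band-limited test functions.* Fix $\omega>0$ with $\kappa\omega^2<\gamma/8$. Let $f$ be a real Schwartz function whose Fourier transform is supported in $[-\omega,\omega]$. By Poisson summation,

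$$\sum_{l\in\mathbb Z}\big\{f(\lambda(v+2\pi l-v_0))+f(\lambda(-v+2\pi l-v_0))\big\}$$

is a polynomial $q(\theta)=\sum_yT(y)B_{N,y}(\theta)$ of degree at most $\omega\lambda$. On $[0,\pi]$, the sum differs from $f(\lambda(v-v_0))$ by $O(\lambda^{-R})$ for every $R$, and likewise for each derivative. Hence, uniformly over densities $p$,

$$\lambda^{\alpha+1}\sum_yT(y)\psi_p(y)=\int f\,d\nu_p+o(1).\tag{7}$$

To localize $T$, let $S=(\theta-x_0)+N^{-1}\theta(1-\theta)\,d/d\theta$. Differentiating $B_{N,y}$ gives

$$S^mq=\sum_y(y/N-x_0)^mT(y)B_{N,y},$$

and $S$ raises degrees by at most one. In the variable $t$,

$$S=\lambda^{-1}t\,h_1(t/\lambda)+\rho\,h_2(t/\lambda)\,d/dt,$$

where $h_1,h_2$ and all their derivatives are bounded. Thus $\|S^mq\|_\infty\le C_m\rho^m$.

Fix an integer $m>(\alpha+1)/2$. For large $N$, $\exp\{2(\omega\lambda+m)^2/N\}\le N^{\gamma/4}$. Applying Lemma 1 to $q$ and $S^mq$ gives

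$$|T(y)|\le CN^{\gamma/4}\min\{1,(\rho/|y/N-x_0|)^m\}.$$

By (6) and Hoeffding's inequality, $\psi_0\{y:|y/N-x_0|\le r\}\le Cr^{\alpha+1}$ for $r\ge N^{-1/2}$. A dyadic decomposition now gives $\sum T^2\psi_0\le CN^{\gamma/2}\rho^{\alpha+1}$.

Write $\psi_b-\psi_0=2\sqrt{\psi_0}(\sqrt{\psi_b}-\sqrt{\psi_0})+(\sqrt{\psi_b}-\sqrt{\psi_0})^2$. The Cauchy–Schwarz inequality yields

$$\lambda^{\alpha+1}\Big|\sum T(\psi_b-\psi_0)\Big|\le C\lambda^{\alpha+1}N^{\gamma/4}\big(H\rho^{(\alpha+1)/2}+H^2\big)\le(\log N)^CN^{-\gamma/4}.$$

By (7), $\int f\,d\nu_b\to\int f\,d\nu$. Taking real and imaginary parts extends this to complex $f$.

*Step 3: identification of the limit.* Put $\omega'=\omega/2$. Choose a strictly positive Schwartz function $w$ with Fourier transform supported in $[-\omega',\omega']$ and $\int w\,d\nu=1$. It can be obtained by convolving the squared modulus of a band-limited Schwartz function with a Gaussian.

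By Step 2, the characteristic functions of $w\nu_b$ converge to that of $w\nu$ on $[-\omega',\omega']$. The measures $w\nu_b$ are therefore tight. Any weak limit point $\nu'$ has the same characteristic function as $w\nu$ on this interval. If $\kappa=0$, Step 2 holds for every bandwidth, so they agree everywhere and $\nu'=w\nu$.

In the one-sided case, $\nu'=w\nu$ follows from a uniqueness theorem of Marcinkiewicz (1938), whose proof we include. By reflection, suppose $w\nu$ is carried by $[0,\infty)$. For large $R$, let $l$ be the largest even integer not exceeding $\omega'R/e$, and put

$$f_R(t)=\Big\{\frac{\sin(\omega'(t+R)/l)}{\omega'(t+R)/l}\Big\}^l.$$

This nonnegative function has an integrable Fourier transform supported in $[-\omega',\omega']$, and it is at least $1/2$ on $[-R-1,-R+1]$. Hence

$$\nu'([-R-1,-R+1])\le2\int f_R\,d\nu'=2\int f_Rw\,d\nu\le2e^{-l}.$$

So $\nu'$ has an exponentially decaying left tail. Both characteristic functions extend continuously to a strip $0\le\operatorname{Im}z<c$ and are analytic in its interior. Their difference vanishes on a real interval. By Schwarz reflection it vanishes identically, and again $\nu'=w\nu$.

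In both cases $\nu_b\to\nu$ vaguely. Returning to the variable $\theta$, the measures $\lambda^\alpha b(x_0+t/\lambda)\,dt$ converge vaguely to $p_*(t)\,dt$. By Lemma 6, $p_*$ agrees almost everywhere on $(-1,1)$ with zero or with a continuous positive function. But $p_*$ is not identically zero, and at the origin it either jumps or tends to zero. This is a contradiction. ∎

### Proofs of the main results

*Proof of Theorem 1.* (a) This part uses $p_0$ only through its boundedness and Lemma 3. If $\alpha=\infty$, we may therefore replace it by a finite value for which $u^*<u$.

Take $k_n=\lceil n^{u^*}\rceil$. Since $1-u^*(\alpha+1)/2=u^*\varsigma<1$, Lemma 3 makes the left side of (4) at most $n^{u^*\varsigma+o(1)}$. Choose $u^*<u_1<u_2<u$ with $u_1\varsigma<1$, and apply Lemma 5 with $r_n=n^{u_1\varsigma}$. Then $H(\psi_b,\psi_0)=o(1)$ a posteriori.

We claim that $k\le\epsilon N$ a posteriori, for every $\epsilon>0$. If $\varsigma>1/2$, this holds because $\Pi(k>n^{u_2})\le e^{-r_n}$ for large $n$.

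If $\varsigma=1/2$, the weights are $r_n$-sparse a posteriori, with $r_n=o(\sqrt N)$. When $k>\epsilon N$, each $\varphi_{k,j}$ has variance at most $N(1+1/\epsilon)/4$. By Chebyshev's inequality, $\psi_b$ then gives mass at least $1/2$ to a set of $O(r_n\sqrt N)=o(N)$ counts. That set has $\psi_0$-mass $o(1)$, which is incompatible with $H=o(1)$. The claim follows.

Lemma 2 with $D=\lfloor\sqrt N\rfloor$ now gives consistency.

(b) The condition $u<u^*$ says that $1/u-(\alpha+1)/2>\varsigma$. Take $k_n=\lceil N^{1+\epsilon}\rceil$ with $\epsilon$ small. Lemma 3 allows $\delta_n=N^{-(\alpha+1)/2-\epsilon/4}$, and the last two terms of (4) are at most $N^{(1+\epsilon)\varsigma+o(1)}$. So (4) holds with $r_n=nN^{-(\alpha+1)/2-2\gamma}$ for some $\gamma>0$. By Lemma 5,

$$H^2(\psi_b,\psi_0)\le N^{-(\alpha+1)/2-\gamma}\quad\text{a posteriori}.\tag{8}$$

Proposition 2 gives $k>\kappa N\log N$ a posteriori. By Proposition 1, the weights are then $A\kappa^{-1/2}\sqrt k$-sparse. Lemma 7 completes the proof.

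(c) Now $\kappa$ may be arbitrarily large. Each beta component has variance at most $1/(4k)$, so it gives mass at least $1-\epsilon$ to an interval of length $(\epsilon k)^{-1/2}$. A posteriori, $b$ therefore gives mass at least $1-\epsilon-1/n$ to a set of length at most $A(\epsilon\kappa)^{-1/2}$. For large $\kappa$, this set has $p_0$-mass at most $\epsilon$. Hence $\|b-p_0\|_1\ge2(1-2\epsilon-1/n)$. ∎

*Proof of Corollary 1.* Take $k_n=nN^2$, and give the $j$th component the $p_0$-mass of the $j$th cell. Comparing $\varphi_{k_n,j}$ with $\varphi(\theta,0)$ for $\theta$ in that cell, (2) gives $\|\psi_{b_n}-\psi_0\|_1\le4/n$. The left side of (4) is then $N^{1/2+o(1)}$. Since $1/u-(\alpha+1)/2>1/2$, Lemma 5 gives (8). The rest of the preceding proof applies unchanged. ∎

*Proof of Theorem 2.* Here $\log\{1/\eta(k)\}=O(\log n)$ for $k\le K$. The proof of Theorem 1 with $\varsigma=1/2$ therefore applies whenever its $k_n$ is at most $K$. This proves (d).

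For (a), take $k_n=\min(K,\lceil\log n\rceil)$. The nested sets $\mathcal B_k$ have a union that is $L_1$ dense among densities, so we may take $\delta_n\to0$. Lemma 5 applies with some $r_n=o(n)$, and $H=o(1)$ a posteriori. Use Lemma 2 with $D=\lfloor R\sqrt N\rfloor$, and then let $R\to\infty$.

For sufficiency in (b) and (c), part (a) and a subsequence argument allow us to assume $K>N$. In (c), the proof of Theorem 1(a) applies, because $u>1\ge u^*$. In (b), take $k_n=\lceil n^{u/2}\rceil$. Lemmas 3 and 5 give $H\le N^{-c}$ a posteriori for some $c>0$. Apply Lemma 2 with $D=\lfloor\epsilon\sqrt{N\log N}\rfloor$ and $2\epsilon^2<c$. All three terms tend to zero.

If $K$ is bounded along a subsequence, the draws lie in a fixed compact set of polynomials. Consistency then fails at every nonconstant step density.

It remains to prove failure when $u<1$ and $K\ge c_0N\log N$ along a subsequence, for some $c_0>0$. Put $k_n=\lfloor c_0N\log N\rfloor$ and $D=\lfloor\sqrt{k_n}\rfloor$. Let

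$$p_0=1+as,\qquad s(\theta)=\operatorname{sign}(\theta-1/2),\qquad0<a\le1/2.$$

Expand $s=\sum_{m\ge1}s_mQ_m$ in orthonormal Legendre polynomials on $[0,1]$. Integrating $Q_m$ over $[1/2,1]$ gives $|s_m|\le C/m$. Define

$$q=\sum_{1\le m<2D}\min(1,2-m/D)\,s_mQ_m.$$

This is twice one first-order Cesàro mean of $s$ minus another. First-order Cesàro means of Legendre series are uniformly bounded operators in the supremum norm (Gronwall, 1913), so $\|q\|_\infty\le C$.

By Lemma 1, with $k_n-1$ in place of $N$, the coefficients of $q$ in the basis $B_{k_n-1,j}$ are bounded by an absolute constant. Since $\int q=0$, we obtain $b_n=1+aq\in\mathcal B_{k_n}$ for a sufficiently small fixed $a$.

The spectral decomposition of the Bernstein–Durrmeyer operator (Derriennic, 1981) states that, for $f\in L_2[0,1]$,

$$(N+1)\sum_y\Big(\int B_{N,y}f\Big)^2=\sum_{m=0}^Ne_m\langle f,Q_m\rangle^2,\qquad e_m=\prod_{i=1}^m\frac{N+1-i}{N+1+i}.$$

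Note that $e_m\le e^{-m^2/(N+1)}$. We have $\psi_0\ge1/\{2(N+1)\}$, and $b_n-p_0$ is orthogonal to $Q_0,\dots,Q_D$. Therefore, for large $N$,

$$H^2(\psi_{b_n},\psi_0)\le\sum_y\frac{(\psi_{b_n}-\psi_0)^2}{\psi_0}\le2e^{-D^2/(N+1)}\sum_{m>D}s_m^2\le N^{-1/2-c_0/2}.$$

Because $u<1$, condition (4) holds with $r_n=nN^{-1/2-2\gamma}$ for small $\gamma>0$. This gives (8) with $\alpha=0$. Propositions 1 and 2 and Lemma 7 now show that the posterior is inconsistent at $p_0\in\mathcal P_0$. ∎
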